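# A Short Proof of Solodov's Theorem on Reformulations of the Extended Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov reformulated a feasible extended linear complementarity problem (XLCP) as the minimization, over the nonnegative orthant, of a quadratic penalty plus a complementarity function. He gave four sets of assumptions on this function and on the data, each of which makes every Karush-Kuhn-Tucker point a solution. We derive all four cases from one inequality, without the auxiliary convex program of the original proof. In two cases this removes the assumption that the gradient of the complementarity function vanishes at its zeros. The same calculation yields Solodov's theorems on the unconstrained and bilinear reformulations.

**Keywords:** complementarity problems, optimization reformulations, stationary points, copositivity

## 1. Introduction

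Let $M$ and $N$ be real $m\times n$ matrices, and let $\mathcal P=\{u\in\Re^m \mid Gu\ge g\}$, where $G$ is a $k\times m$ matrix and $g\in\Re^k$. The extended linear complementarity problem (XLCP) of Mangasarian and Pang [6] asks for $x,y\in\Re^n$ with

$$Mx-Ny\in\mathcal P,\qquad x\ge0,\qquad y\ge0,\qquad \langle x,y\rangle=0. \tag{1}$$

A pair satisfying the first three conditions is called *feasible*. As in [9], the existence of a feasible pair is a standing assumption.

Mangasarian and Pang, and then Gowda [5], studied (1) through the bilinear program

$$\begin{array}{ll}\text{minimize}&\langle x,y\rangle\\ \text{subject to}&G(Mx-Ny)\ge g,\ \ x\ge0,\ \ y\ge0.\end{array} \tag{2}$$

Solodov [9] moved the polyhedral constraint into the objective and considered

$$\begin{array}{ll}\text{minimize}&f(x,y):=\tfrac12\big\|(g-G(Mx-Ny))_+\big\|^2+\psi(x,y)\\ \text{subject to}&x\ge0,\ \ y\ge0,\end{array} \tag{3}$$

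where $\psi$ measures the failure of complementarity. Examples of $\psi$ are the squared Fischer-Burmeister function [3] and the implicit Lagrangian [7]. Bound constrained reformulations were also studied by Friedlander, Martínez and Santos [4] for linear complementarity problems, and by Andreani and Martínez [1] for XLCP. Pan and Chen [8] treated the second-order cone analogue.

The main result of [9], its Theorem 2, lists four sets of assumptions under which every Karush-Kuhn-Tucker (KKT) point of (3) solves (1). In three of the cases, the proof there has two stages. The first establishes complementarity. The second uses $\nabla\psi=0$ to pass to an auxiliary convex program, and obtains feasibility from the sufficiency of its KKT conditions. The remaining case is finished by a different calculation. This is the simplest earlier proof we know of, and our comparison is with it.

Our purpose is to eliminate the second stage. We bound the infeasibility and the complementarity error *together* by a linear function of an arbitrary feasible pair. Each of the four assumptions makes that bound nonpositive, so both errors vanish at once. In two of the cases the hypothesis on $\psi$ that served the second stage is then no longer needed.

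The ingredients are known. The equality in (5) below occurs in [9] in the treatment of case (iii). Relation (6) is the copositivity calculation of [9], which follows the pattern of the proof given there for the result of Mangasarian and Pang. The inequality in (5) is the easy half of Farkas' lemma [2]. Our contribution is the observation that, with this inequality appended, the calculation for case (iii) finishes every case.

Section 2 contains the main theorem and its complete proof. Sections 3 and 4 apply the same calculation to the other two theorems of [9], and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $w_+$ for the componentwise positive part of $w$, so that $\|w_+\|^2=\langle w_+,w\rangle$. The dual of the recession cone of $\mathcal P$ is

$$(0^+\mathcal P)^*=\{v\in\Re^m\mid \langle v,u\rangle\ge0\ \text{ whenever } Gu\ge0\}.$$

By this definition it contains $G^\top r$ for every $r\ge0$. A matrix $Q$ is *copositive* on a cone if $\langle Qv,v\rangle\ge0$ throughout the cone, and *strictly copositive* if, in addition, equality forces $v=0$.

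## 2. Bound Constrained Reformulations

Let $\psi$ be differentiable on a neighborhood of the nonnegative orthant of $\Re^{2n}$. The following properties are numbered as in [9], and are needed only for $x\ge0$, $y\ge0$.

I. $\psi(x,y)\ge0$, with equality if and only if $\langle x,y\rangle=0$.

II. If $\langle\nabla_x\psi(x,y),\nabla_y\psi(x,y)\rangle\le0$, then $\psi(x,y)=0$.

III. If $\psi(x,y)=0$, then $\nabla\psi(x,y)=0$.

IV. If $x_i=0$, then $[\nabla_y\psi(x,y)]_i=0$. If $y_i=0$, then $[\nabla_x\psi(x,y)]_i=0$.

V. $\langle x,\nabla_x\psi(x,y)\rangle+\langle y,\nabla_y\psi(x,y)\rangle=c\,\psi(x,y)$ for some $c>0$.

VI. $\langle\nabla_x\psi(x,y),\nabla_y\psi(x,y)\rangle\ge0$.

The next statement is Theorem 2 of [9], with Property III deleted from the assumptions of (ii) and (iv).

**THEOREM 1** *Let XLCP be feasible, and assume any one of the following:*

*(i) $\psi$ has Properties I, II, III, IV, and $MN^\top$ is copositive on $(0^+\mathcal P)^*$.*

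*(ii) $\psi$ has Properties I, V, and $M^\top v\le0\le N^\top v$ for all $v\in(0^+\mathcal P)^*$.*

*(iii) $\psi$ has Properties I, V, and $0\in\mathcal P$.*

*(iv) $\psi$ has Properties I, IV, V, VI, and $MN^\top$ is strictly copositive on $(0^+\mathcal P)^*$.*

*Then all KKT points of (3) are solutions of XLCP.*

**Proof:** At a KKT point $(x,y)$, put

$$a=\nabla_x\psi(x,y),\quad b=\nabla_y\psi(x,y),\quad r=(g-G(Mx-Ny))_+,\quad v=G^\top r\in(0^+\mathcal P)^*.$$

The KKT conditions say that $x,y\ge0$ and that, for some $t,s\ge0$,

$$M^\top v=a-t,\qquad N^\top v=s-b,\qquad \langle x,t\rangle=\langle y,s\rangle=0. \tag{4}$$

Thus $\langle a,x\rangle+\langle b,y\rangle=\langle v,Mx-Ny\rangle$, while $\|r\|^2=\langle r,g\rangle-\langle v,Mx-Ny\rangle$. Add these equations, and let $(\bar x,\bar y)$ be any feasible pair. Since $r\ge0$ and $g\le G(M\bar x-N\bar y)$,

$$\|r\|^2+\langle a,x\rangle+\langle b,y\rangle\;=\;\langle r,g\rangle\;\le\;\langle M^\top v,\bar x\rangle-\langle N^\top v,\bar y\rangle. \tag{5}$$

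When Property IV holds, $t_i>0$ forces $x_i=0$ and so $b_i=0$. Hence $\langle t,b\rangle=0$, and likewise $\langle s,a\rangle=0$. The inner product of the first two equations in (4) then gives

$$\langle MN^\top v,v\rangle+\langle a,b\rangle=-\langle t,s\rangle\le0. \tag{6}$$

In each case the right side of (5) can be made nonpositive.

- (i) By (6), $\langle a,b\rangle\le0$. So $\psi(x,y)=0$ by II and $a=b=0$ by III, and the right side equals $-\langle t,\bar x\rangle-\langle s,\bar y\rangle\le0$.
- (ii) Use $M^\top v\le0\le N^\top v$ and $\bar x,\bar y\ge0$.
- (iii) Take $\bar x=\bar y=0$.
- (iv) By (6) and VI, $\langle MN^\top v,v\rangle\le0$, so $v=0$.

The left side of (5) equals $\|r\|^2+c\,\psi(x,y)$ with $c>0$. This is Property V in (ii)–(iv), and in (i) it holds because $a$, $b$ and $\psi(x,y)$ vanish. By Property I, therefore, $r=0$ and $\langle x,y\rangle=0$. Hence $(x,y)$ solves (1). ∎

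*Remark.* For feasible problems, (ii) is in fact a special case of (iii). If $v^\top$ is the $j$th row of $G$, then $v\in(0^+\mathcal P)^*$, and (ii) gives $g_j\le\langle v,M\bar x-N\bar y\rangle\le0$. Thus $0\in\mathcal P$.

Deleting Property III from (iv) has a consequence for the simplest choice, $\psi(x,y)=\langle x,y\rangle$. This function violates III, and [9, Theorem 2] covers it only when $0\in\mathcal P$.

**COROLLARY 1** *If XLCP is feasible and $MN^\top$ is strictly copositive on $(0^+\mathcal P)^*$, then all KKT points of (3) with $\psi(x,y)=\langle x,y\rangle$ are solutions of XLCP.*

**Proof:** Here $\nabla_x\psi=y$ and $\nabla_y\psi=x$, so I, IV, V (with $c=2$) and VI hold. Apply Theorem 1(iv). ∎

By contrast, Property III cannot be deleted from (i). The function $\psi(x,y)=\langle x,y\rangle$ has the other five properties. Take $m=n=1$, $M=0$, $N=-1$ and $G=g=1$. Then $MN^\top=0$ is copositive, $(0,1)$ is feasible, and $f(x,y)=\frac12(1-y)_+^2+xy$. The gradient of $f$ vanishes at $(1,0)$, which is not feasible.

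## 3. Unconstrained Reformulations

Now let $\psi$ be differentiable on $\Re^{2n}$, and drop the bounds in (3):

$$\min_{(x,y)\in\Re^{2n}} f(x,y). \tag{7}$$

For this problem [9] uses the following properties, each required for all $x,y\in\Re^n$.

I′. $\psi(x,y)\ge0$, with equality if and only if $x\ge0$, $y\ge0$ and $\langle x,y\rangle=0$.

II′. $\langle\nabla_x\psi(x,y),\nabla_y\psi(x,y)\rangle\ge0$.

III′. If $\langle\nabla_x\psi(x,y),\nabla_y\psi(x,y)\rangle=0$, then $\psi(x,y)=0$.

IV′. $\psi(x,y)=0$ if and only if $\nabla\psi(x,y)=0$.

V′. The identity in Property V holds.

We recover Theorem 3 of [9], with IV′ deleted from its first case.

**THEOREM 2** *Let XLCP be feasible, and assume any one of the following:*

*(i) $\psi$ has Properties I′, II′, III′, and $MN^\top$ is copositive on $(0^+\mathcal P)^*$.*

*(ii) $\psi$ has Properties I′, II′, IV′, and $MN^\top$ is strictly copositive on $(0^+\mathcal P)^*$.*

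*(iii) $\psi$ has Properties I′, V′, and $0\in\mathcal P$.*

*Then all stationary points of (7) are solutions of XLCP.*

**Proof:** With the notation of Section 2, a stationary point satisfies (4) with $t=s=0$. So (5) and (6) hold, with no need for Property IV or for sign conditions on $x$ and $y$.

In (i), relation (6), II′ and III′ give $\psi(x,y)=0$. By I′ the point minimizes $\psi$, so $a=b=0$. In (ii), relation (6) and II′ give $v=0$, so $a=b=0$, and $\psi(x,y)=0$ by IV′. In both cases $M^\top v=N^\top v=0$, and (5) reads $\|r\|^2\le0$. In (iii), taking $\bar x=\bar y=0$ in (5) gives $\|r\|^2+c\,\psi(x,y)\le0$.

Thus $r=0$ and $\psi(x,y)=0$ in every case, and I′ yields (1). ∎

## 4. The Bilinear Program

Theorem 1 of [9] follows in the same way, with a Lagrange multiplier in place of the residual $r$. Its first case is due to Mangasarian and Pang [6].

**THEOREM 3** *Assume any one of the following:*

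*(i) $MN^\top$ is copositive on $(0^+\mathcal P)^*$.*

*(ii) $M^\top v\le0\le N^\top v$ for all $v\in(0^+\mathcal P)^*$.*

*(iii) $0\in\mathcal P$.*

*Then all KKT points of (2) are solutions of XLCP.*

**Proof:** A KKT point $(x,y)$ is feasible and satisfies (4) with $a=y$, $b=x$ and $v=G^\top\mu$, where $\mu\ge0$ and $\langle\mu,g\rangle=\langle v,Mx-Ny\rangle$. Since $\langle t,b\rangle=\langle s,a\rangle=0$, relation (6) holds, and gives $\langle x,y\rangle\le0$ in case (i). In the other two cases $g\le0$ (see the Remark in Section 2), so (4) gives $2\langle x,y\rangle=\langle\mu,g\rangle\le0$. As $x,y\ge0$, we conclude that $\langle x,y\rangle=0$. ∎

## 5. Concluding Remarks

The four cases of Solodov's theorem are four ways of making the right side of (5) nonpositive. Seen this way, feasibility and complementarity come from the same inequality, and no auxiliary optimization problem is required. Property III is needed only in the copositive case, where the example in Section 2 shows that it cannot be omitted.

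## References

1. R. Andreani and J.M. Martínez, "On the solution of the extended linear complementarity problem," Linear Algebra and its Applications, vol. 281, pp. 247–257, 1998.
2. J. Farkas, "Theorie der einfachen Ungleichungen," Journal für die reine und angewandte Mathematik, vol. 124, pp. 1–27, 1902.
3. A. Fischer, "A special Newton-type optimization method," Optimization, vol. 24, pp. 269–284, 1992.
4. A. Friedlander, J.M. Martínez, and S.A. Santos, "Solution of linear complementarity problems using minimization with simple bounds," Journal of Global Optimization, vol. 6, pp. 253–267, 1995.
5. M.S. Gowda, "On the extended linear complementarity problem," Mathematical Programming, vol. 72, pp. 33–50, 1996.
6. O.L. Mangasarian and J.-S. Pang, "The extended linear complementarity problem," SIAM Journal on Matrix Analysis and Applications, vol. 16, pp. 359–368, 1995.
7. O.L. Mangasarian and M.V. Solodov, "Nonlinear complementarity as unconstrained and constrained minimization," Mathematical Programming, vol. 62, pp. 277–297, 1993.
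8. S. Pan and J.-S. Chen, "A proximal gradient descent method for the extended second-order cone linear complementarity problem," Journal of Mathematical Analysis and Applications, vol. 366, pp. 164–180, 2010.
9. M.V. Solodov, "Some optimization reformulations of the extended linear complementarity problem," Computational Optimization and Applications, vol. 13, pp. 187–200, 1999.
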